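# Minimal Multiplier Rules for Smooth Conic EPECs with Convex Orders, and a Square-Root Law for Semidefinite Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mordukhovich's necessary conditions for equilibrium problems with equilibrium constraints (EPECs) use the full second-order subdifferential of the lower-level potential. We determine how far this set can be reduced when the data are differentiable, the order set is convex, and the potential is convex with a second subderivative that is quadratic on a closed convex cone. The cone is arbitrary. For $d$ criteria and rank defect $\delta$, we obtain a multiplier rule involving only exposed faces of dimension at most $d+\delta-1$ modulo lineality. For $\delta=0$, linear examples show, for every cone and every $d$, that no proper closed subset of this rule is a necessary condition. For semidefinite complementarity of order $m$, the number of negative eigenvalues that must be allowed in the biactive multipliers is exactly $\min\{m,\lfloor(\sqrt{8(d+\delta)-7}-1)/2\rfloor\}$ in the worst case.

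**Keywords:** Equilibrium Problems with Equilibrium Constraints, Multiobjective Optimization, Second-Order Subdifferential, Semidefinite Complementarity, Lower Bounds.

## 1 Introduction

In [14], Mordukhovich treats EPECs as multiobjective problems with equilibrium constraints. One of his main models is to optimize $f\colon\mathbb R^n\to\mathbb R^d$ with respect to an order set $\Theta$ subject to
$$0\in q(\xi)+\partial\psi(g(\xi)), \tag{1.1}$$
where $\xi$ collects the variables of both levels and $q,g\colon\mathbb R^n\to\mathbb R^s$. Put $\bar w:=g(\bar\xi)$ and $\bar p:=-q(\bar\xi)$. For smooth data, and under two qualification conditions, [14, Theorem 3.6] gives at an optimal point $\bar\xi$ a solution of
$$\nabla f(\bar\xi)^*z^*+\nabla q(\bar\xi)^*u+\nabla g(\bar\xi)^*w^*=0,\qquad z^*\in N(0;\Theta), \tag{1.2}$$
with $z^*\ne0$ and $w^*\in\partial^2\psi(\bar w,\bar p)(u)$. This is known as *M-stationarity*. We ask how much of the second-order subdifferential $\partial^2\psi$ is needed when the number of criteria is given.

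The question matters most for nonpolyhedral cones. The M-stationarity systems for semidefinite and second-order cone complementarity were derived by Ding, Sun and Ye [7] and by Ye and Zhou [19]. They contain multipliers created by the rotation of complementary faces. With one criterion and suitable nondegeneracy, the much smaller system of *strong stationarity* suffices; see Wachsmuth [18]. General refinements of M-stationarity for one criterion are due to Benko and Gfrerer [4] and Gfrerer [9].

The closest earlier results concern the nonnegative orthant. They include Gfrerer's strong M-stationarity [8] and, above all, Harder's theorem [12] that M-stationary multipliers can be found with a prescribed member of each biactive pair nonnegative. We borrow from Harder the idea of proving such *one-sided* conditions by a fixed point argument. Counting exceptional indices by dimension is familiar from Lovász's colorful Helly theorem [2]. We claim no novelty for the orthant. Our concern is with general cones, where complementarity is no longer a finite union of convex pieces.

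We assume that the data are differentiable, that $\Theta$ is convex, and that $\psi$ belongs to the class of Definition 2.1. The results are as follows.

- The set $\partial^2\psi$ can be replaced, in both the optimality and the qualification condition, by an explicit one-sided subset built from faces of dimension at most $d+\delta-1$ (Theorem 3.1). Here $\delta$ measures the failure of nondegeneracy.
- For every closed convex cone and every $d$, this subset with $\delta=0$ is the *least* closed one-sided multiplier rule. In particular, it cannot be reduced further (Theorem 4.3).
- For semidefinite constraints, one biactive multiplier can be taken positive semidefinite and the other with at most $r$ negative eigenvalues, where $r(r+1)/2\le d+\delta-1$. No rule, one-sided or not, guarantees fewer negative eigenvalues in total (Corollary 3.2 and Theorem 4.4).

The last count has the form of the Barvinok–Pataki rank bound [3, 15], although here it controls the inertia of multipliers in a nonconvex problem.

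Section 2 introduces the constructions and proves the main lemma. Section 3 derives the necessary conditions. Section 4 contains the lower bounds and ends with the other composite model of [14], whose optimality condition turns out to follow from its qualification conditions alone.

We write $\iota_K$ for the indicator function of $K$ and $\Pi_K$ for the Euclidean projector onto $K$. The dual of a cone $K$ is $K^+:=\{a\mid\langle a,h\rangle\ge0\ \text{for all }h\in K\}$. The number of negative eigenvalues of a symmetric matrix $A$ is $n_-(A)$.

## 2 Generalized Differentiation and Faces of Cones

Let $\widehat N$ and $N$ denote the Fréchet and limiting normal cones. The second-order subdifferential is defined by
$$\partial^2\psi(\bar w,\bar p)(u):=\{w^*\mid (w^*,-u)\in N((\bar w,\bar p);\operatorname{gph}\partial\psi)\}.$$

**Definition 2.1 (conically quadratic potentials).** *A proper lower semicontinuous convex function $\psi$ on $\mathbb R^s$ is* conically quadratic *at $(\bar w,\bar p)\in\operatorname{gph}\partial\psi$ if it is twice epi-differentiable at $\bar w$ for $\bar p$ and*
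$$d^2\psi(\bar w|\bar p)(h)=\langle Hh,h\rangle+\iota_K(h)$$
*for a symmetric matrix $H$ and a closed convex cone $K$.*

The indicator of any closed convex cone has this property at $(0,0)$, with $H=0$. The indicator of a $\mathcal C^2$-cone reducible convex set has it at every point of the graph of its normal cone mapping [13]. This covers polyhedra, second-order cones, semidefinite cones, and their products.

Consider the complementarity set
$$\mathcal C(K):=\{(h,v)\in K\times K^+\mid\langle h,v\rangle=0\}.$$
By [17, Theorem 13.40], for a conically quadratic $\psi$ the sets $t^{-1}(\operatorname{gph}\partial\psi-(\bar w,\bar p))$ converge as $t\downarrow0$ to the tangent cone
$$T=\{(h,Hh-v)\mid (h,v)\in\mathcal C(K)\}.$$
Hence the distance from $(\bar w,\bar p)+\tau$ to the graph is $o(\|\tau\|)$ for $\tau\in T$.

Let $J:=(I+\partial\psi)^{-1}$. The mapping $(w,p)\mapsto(J(w+p),\,w+p-J(w+p))$ is a Lipschitzian retraction onto $\operatorname{gph}\partial\psi$. Applying it to $(\bar w,\bar p)+\tau$, we get a continuous mapping $\Gamma\colon\mathcal C(K)\to\operatorname{gph}\partial\psi$ with
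$$\Gamma(h,v)=(\bar w+h,\ \bar p+Hh-v)+o(\|h\|+\|v\|). \tag{2.1}$$

Let $L:=K\cap(-K)$. For $a\in K^+$, let $F(a):=K\cap a^\perp$ be the face exposed by $a$.

**Definition 2.2 (facial second-order subdifferentials).** *For an integer $k\ge0$ put*
$$Z_k(K):=\operatorname{cl}\big\{(a,b)\ \big|\ a\in K^+,\ \dim F(a)-\dim L\le k,\ b\in K-F(a)\big\},$$
$$\partial^2_k\psi(\bar w,\bar p)(u):=\{Hu-a\mid(a,-u)\in Z_k(K)\}.$$

The cone $Z_0(K)=K^+\times K$ expresses strong stationarity.

It is convenient to split off the linear parts of $K$. Put $V:=\operatorname{span}K\cap L^\perp$ and $K_0:=K\cap V$. Then $K_0$ is pointed and has nonempty interior in $V$. With $K_0^+$ and $Z_k(K_0)$ formed in $V$, we have
$$K=K_0+L,\qquad K^+=K_0^++K^\perp,\qquad Z_k(K)=Z_k(K_0)+(K^\perp\times L). \tag{2.2}$$

**Proposition 2.3 (comparison with M-stationarity).** *If $\psi$ is conically quadratic at $(\bar w,\bar p)$, then $\partial^2_k\psi(\bar w,\bar p)(u)\subset\partial^2\psi(\bar w,\bar p)(u)$ for all $k$ and $u$.*

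**Proof.** Let $a\in K^+$ and $b=c-h$ with $c\in K$ and $h\in F(a)$. For $(h',v')\in\mathcal C(K)$ we have
$$\langle a,h'-h\rangle+\langle b,v'\rangle\ge-\langle h,v'\rangle=\langle h'-h,v'\rangle.$$
Thus $-(a,b)\in\widehat N((h,0);\mathcal C(K))$. Since $\mathcal C(K)$ is a cone, scaling and taking closures give $-Z_k(K)\subset N(0;\mathcal C(K))$.

The linear isomorphism $(h,v)\mapsto(h,Hh-v)$ now shows that $(w^*,-u)\in N(0;T)$ whenever $(Hu-w^*,-u)\in Z_k(K)$. Finally, $N(0;T)\subset N((\bar w,\bar p);\operatorname{gph}\partial\psi)$ by [17, Proposition 6.27]. $\square$

For $\omega\in V$ write $\omega_+:=\Pi_{K_0}(\omega)$ and $\omega_-:=\omega_+-\omega$. By Moreau's decomposition, $\omega\mapsto(\omega_+,\omega_-)$ is a homeomorphism of $V$ onto $\mathcal C(K_0)$ with inverse $(h,v)\mapsto h-v$.

The next lemma is the main step. Faces of a general cone vary discontinuously, so we use Cellina's theorem [6]: an upper semicontinuous mapping from a compact metric space into a Euclidean space, with nonempty compact convex values, admits continuous functions whose graphs lie in any prescribed neighborhood of its graph.

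**Lemma 2.4 (continuous complementary descent).** *Let $E$ be a Euclidean space with $\dim E\le k+1$, let $S$ be a compact subset of its unit sphere, and let $a,b\colon E\to V$ be linear. If $(a(\lambda),b(\lambda))\notin Z_k(K_0)$ for all $\lambda\in S$, then there is a continuous $\omega\colon S\to V$ with*
$$\langle a(\lambda),\omega(\lambda)_+\rangle+\langle b(\lambda),\omega(\lambda)_-\rangle<0\quad\text{for all }\lambda\in S. \tag{2.3}$$

**Proof.** We may assume $S\neq\emptyset$, so that $\nu:=\dim V\ge1$. All faces in this proof are faces of $K_0$. Put
$$\Sigma:=\{c\in K_0^+\mid\dim F(c)\ge k+1\}.$$
This set is empty if $k\ge\nu$. Otherwise it is covered by countably many Lipschitz images of $\mathbb R^{\nu-k-1}$, by the classical argument of Anderson and Klee [1]. Indeed, for $c\in\Sigma$ the convex set $c-F(c)$ has dimension at least $k+1$. It therefore meets one of the flats obtained by fixing $k+1$ coordinates at rational values. The projector onto $K_0^+$ maps all of $c-F(c)$ to $c$, so the projections of these flats cover $\Sigma$.

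Since $S$ lies in a sphere of dimension at most $k$, the set $\Sigma-a(S)$ has Lebesgue measure zero in $V$. Choose $\eta\in(0,1]$ such that all pairs $(a(\lambda),b(\lambda))$, $\lambda\in S$, are at distance at least $2\eta$ from $Z_k(K_0)$. Then choose
$$e\in\operatorname{int}K_0^+,\qquad\|e\|<\eta,\qquad e\notin\Sigma-a(S).$$
For $\lambda\in S$ define
$$G_1(\lambda):=\operatorname{argmin}\{\langle a(\lambda)+e,h\rangle\mid h\in K_0,\ \langle e,h\rangle\le1\},$$
and for $(\lambda,h)\in\operatorname{gph}G_1$ define
$$G_2(\lambda,h):=\{v\in K_0^+\mid\langle h,v\rangle=0,\ \|v\|\le1,\ \langle b(\lambda),v\rangle\le-\eta(1-\langle e,h\rangle)\}.$$
Both mappings have compact graphs and convex values, and the values of $G_1$ are nonempty.

We claim that the values of $G_2$ are nonempty too. If $\langle e,h\rangle=1$, take $v=0$. If $\langle e,h\rangle<1$, then $h$ is a local, hence global, minimizer of $\langle a(\lambda)+e,\cdot\rangle$ on $K_0$. Consequently
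$$c:=a(\lambda)+e\in K_0^+\quad\text{and}\quad h\in F(c).$$
Since $c\notin\Sigma$, we have $\{c\}\times(K_0-F(c))\subset Z_k(K_0)$. Thus $b(\lambda)$ is at distance at least $\eta$ from the convex cone $K_0-F(c)$. Separation gives a unit vector $v\in K_0^+\cap F(c)^\perp$ with $\langle b(\lambda),v\rangle\le-\eta$, which proves the claim.

Let $(\lambda,h,v)\in\operatorname{gph}G_2$ and $t:=\langle e,h\rangle\in[0,1]$. The minimum defining $G_1$ is nonpositive, so
$$(h,v)\in\mathcal C(K_0),\qquad\langle a(\lambda),h\rangle+\langle b(\lambda),v\rangle\le-t-\eta(1-t)\le-\eta. \tag{2.4}$$

Given $\varepsilon>0$, Cellina's theorem provides a continuous $\tilde v$ on $\operatorname{gph}G_1$ whose graph is within $\varepsilon$ of $\operatorname{gph}G_2$. Extend $\tilde v$ continuously to $S\times V$. Apply the same theorem to $G_1$ with a sufficiently small tolerance. By uniform continuity of $\tilde v$ on compact sets, we obtain a continuous $\tilde h\colon S\to V$ such that all triples
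$$(\lambda,\tilde h(\lambda),\tilde v(\lambda,\tilde h(\lambda)))$$
are within $2\varepsilon$ of $\operatorname{gph}G_2$.

Put $\omega(\lambda):=\tilde h(\lambda)-\tilde v(\lambda,\tilde h(\lambda))$. The continuous mapping $(h,v)\mapsto((h-v)_+,(h-v)_-)$ fixes $\mathcal C(K_0)$. Hence (2.4) and compactness yield (2.3) for small $\varepsilon$. $\square$

## 3 Necessary Conditions for EPECs via Small Faces

Following [14], a feasible point $\bar\xi$ is *locally $(f,\Theta)$-optimal* if there are a neighborhood $U$ of $\bar\xi$ and a sequence $z_j\to0$ such that
$$f(\xi)-f(\bar\xi)\notin\Theta-z_j\quad\text{for all }j\text{ and all feasible }\xi\in U. \tag{3.1}$$
Weak Pareto optimality corresponds to $\Theta=\mathbb R^d_-$ and $z_j=(1,\dots,1)/j$.

All Jacobians below are taken at $\bar\xi$. Define the *rank defect* of (1.1) by
$$\delta:=\dim\{(u,w^*)\mid\nabla q^*u+\nabla g^*w^*=0,\ \ u\in\operatorname{span}K,\ \ Hu-w^*\in L^\perp\}.$$
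It vanishes if $\nabla(q,g)$ is surjective. This happens, for example, when $\xi=(x,y)$, $g(x,y)=y$, and $\nabla_xq$ is surjective, as in [14, Theorem 3.4].

**Theorem 3.1 (optimality conditions with small faces).** *Let $\bar\xi$ be locally $(f,\Theta)$-optimal subject to (1.1), where $\Theta\subset\mathbb R^d$ is closed and convex with $0\in\Theta$. Assume that $f,q,g$ are continuous around $\bar\xi$ and Fréchet differentiable at $\bar\xi$, and that $\psi$ is conically quadratic at $(\bar w,\bar p)$. Put $k:=d+\delta-1$. Then (1.2) has a nonzero solution $(z^*,u,w^*)$ with*
$$w^*\in\partial^2_k\psi(\bar w,\bar p)(u).$$
*Moreover, $z^*\ne0$ under the qualification condition*
$$\big[\nabla q^*u+\nabla g^*w^*=0,\ \ w^*\in\partial^2_k\psi(\bar w,\bar p)(u)\big]\Longrightarrow u=w^*=0. \tag{3.2}$$

**Proof.** The last assertion follows from the first. Suppose that the first fails. For $\lambda=(z^*,u,w^*)$ put
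$$a:=Hu-w^*,\qquad b:=-u,\qquad R:=\nabla f^*z^*+\nabla q^*u+\nabla g^*w^*.$$
Let $E$ be the subspace given by $R=0$, $a\in L^\perp$, and $b\in\operatorname{span}K$. The projection $\lambda\mapsto z^*$ has a kernel of dimension $\delta$ on $E$, so $\dim E\le k+1$.

Let $S$ consist of the unit vectors of $E$ with $z^*\in N(0;\Theta)$. By (2.2), Lemma 2.4 applies to the $V$-components of $a$ and $b$. Extend the resulting mapping $\omega$ continuously to the whole unit sphere of $\mathbb R^d\times\mathbb R^s\times\mathbb R^s$.

For $M>0$, define on this sphere
$$\zeta:=-MR,\qquad\theta:=M\Pi_\Theta(z^*),\qquad h:=\omega_+-M\Pi_L(a),\qquad v:=\omega_--M\Pi_{K^\perp}(b).$$
Then $(h,v)\in\mathcal C(K)$. Put
$$\ell(\lambda):=(\nabla f\,\zeta-\theta,\ \ \nabla q\,\zeta+Hh-v,\ \ \nabla g\,\zeta-h).$$
Since $\langle z^*,\Pi_\Theta(z^*)\rangle\ge\|\Pi_\Theta(z^*)\|^2$, we obtain
$$\langle\lambda,\ell(\lambda)\rangle\le\langle a,\omega_+\rangle+\langle b,\omega_-\rangle-M\Big(\|R\|^2+\|\Pi_\Theta(z^*)\|^2+\|\Pi_L(a)\|^2+\|\Pi_{K^\perp}(b)\|^2\Big).$$
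The expression in parentheses vanishes exactly on $S$, and the sum of the first two terms is negative near $S$. We can therefore fix $M$ and $c>0$ such that $\langle\lambda,\ell(\lambda)\rangle\le-c$ on the unit sphere.

Extend $\zeta,\theta,h,v,\ell$ to the whole space by positive homogeneity. By convexity, $\theta(\lambda)\in\Theta$ whenever $\|\lambda\|\le1/M$. For small $\lambda$, let $(w,p):=\Gamma(h(\lambda),v(\lambda))$ and
$$\Phi(\lambda):=\big(f(\bar\xi+\zeta)-f(\bar\xi)-\theta,\ \ q(\bar\xi+\zeta)+p,\ \ g(\bar\xi+\zeta)-w\big).$$
This mapping is continuous. By (2.1) and differentiability, $\Phi(\lambda)=\ell(\lambda)+o(\|\lambda\|)$.

Fix $t\in(0,1/M]$ so small that $\bar\xi+\zeta(\lambda)\in U$ for $\|\lambda\|\le t$, and $\langle\lambda,\Phi(\lambda)\rangle\le-ct^2/2$ for $\|\lambda\|=t$. Choose $j$ with $\|z_j\|<ct/2$. The vector field $\Phi+(z_j,0,0)$ points inward on the sphere of radius $t$, so it has a zero in the ball by Brouwer's theorem.

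At this zero, $\xi:=\bar\xi+\zeta$ satisfies (1.1), and $f(\xi)-f(\bar\xi)=\theta-z_j$. This contradicts (3.1). $\square$

The use of Brouwer's theorem to handle merely differentiable data goes back to Halkin [11]. By Proposition 2.3, the two qualification conditions of [14, Theorem 3.6] imply (3.2), and our conclusion implies the conclusion of that theorem.

Next we specialize to the cone $\mathbb S^m_+$ of positive semidefinite matrices. With $\psi=\iota_{\mathbb S^m_+}$, the constraint (1.1) reads
$$g(\xi)\succeq0,\qquad q(\xi)\succeq0,\qquad\langle g(\xi),q(\xi)\rangle=0. \tag{3.3}$$
Diagonalize $\bar X:=g(\bar\xi)$ and $\bar Y:=q(\bar\xi)$ simultaneously. Let $\alpha$ and $\gamma$ index their respective positive eigenvalues, and let $\beta$ be the remaining, *biactive*, indices. The data of Definition 2.1 are
$$K=\{D\mid D_{\beta\beta}\succeq0,\ D_{\beta\gamma}=0,\ D_{\gamma\gamma}=0\},\qquad HD=\bar YD\bar X^\dagger+\bar X^\dagger D\bar Y,$$
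where $\dagger$ denotes the pseudoinverse; see [5, Section 5.3] and [13]. Put
$$r(k):=\max\{r\mid r(r+1)/2\le k\}=\big\lfloor(\sqrt{8k+1}-1)/2\big\rfloor .$$

**Corollary 3.2 (semidefinite equilibrium constraints).** *Let $\bar\xi$ be locally $(f,\Theta)$-optimal subject to (3.3), with $f,q,g,\Theta$ as in Theorem 3.1. Then there is a nonzero triple $(z^*,A,B)$ such that*
$$\nabla f^*z^*=\nabla g^*A+\nabla q^*B,\qquad z^*\in N(0;\Theta), \tag{3.4}$$
$$A_{\alpha\alpha}=0,\quad A_{\alpha\beta}=0,\quad B_{\beta\gamma}=0,\quad B_{\gamma\gamma}=0,\quad\bar X_{\alpha\alpha}A_{\alpha\gamma}=B_{\alpha\gamma}\bar Y_{\gamma\gamma},$$
*and, for some subspace $\mathcal N\subset\ker A_{\beta\beta}$,*
$$A_{\beta\beta}\succeq0,\qquad B_{\beta\beta}\succeq0\ \text{ on }\mathcal N^\perp,\qquad\dim\mathcal N\le r(d+\delta-1). \tag{3.5}$$
*If (3.2) holds, then $z^*\neq0$.*

**Proof.** Put $A:=-w^*$ and $B:=-u$ in Theorem 3.1. The block equations say that $B\in\operatorname{span}K$ and $A-HB\in L^\perp$. Since $(HB)_{\beta\beta}=0$, formula (2.2) gives $(A_{\beta\beta},B_{\beta\beta})\in Z_k(\mathbb S^{|\beta|}_+)$.

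A positive semidefinite matrix with an $r$-dimensional kernel exposes the face of matrices supported on that kernel, and this face has dimension $r(r+1)/2$. So every pair under the closure sign in Definition 2.2 satisfies (3.5). Property (3.5) is preserved under limits by compactness of Grassmannians. $\square$

**Example 3.3 (the qualification condition is strictly weaker).** Let $m=2$, and let $\xi=(X,Y)$ range over the hyperplane $X_{12}+Y_{12}=0$. Put $g=X$, $q=Y$, and $\bar\xi=0$. The solutions of (3.4) with $z^*=0$ are
$$A=B=t\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
They are indefinite for $t\ne0$, so (3.2) holds.

Near $(\operatorname{diag}(\sigma,0),\operatorname{diag}(0,\sigma))$ with $\sigma>0$, the complementarity set is a smooth manifold, parametrized by two eigenvalues and a common rotation. The pairs above are normal to it, and hence are limiting normals at the origin. Thus the qualification conditions of [14, Theorem 3.6] fail.

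## 4 Lower Bounds for Multiplier Rules

Fix a closed convex cone $K\subset\mathbb R^s$. We test multiplier rules on the EPECs with linear criteria
$$f_i(x,y):=\langle a_i,y\rangle+\langle b_i,y-x\rangle,\quad i=1,\dots,d,\qquad0\in y-x+N(y;K). \tag{4.1}$$
The lower level has the unique solution $y=\Pi_K(x)$, and $(h,v):=(y,y-x)$ runs through $\mathcal C(K)$. These problems have $\delta=0$ and satisfy the data assumptions of both Theorems 3.4 and 3.6 in [14].

At the origin, with $\Theta=\mathbb R^d_-$, system (1.2) becomes
$$-(w^*,u)=\sum_iz_i^*(a_i,b_i),\qquad z^*\ge0.$$
Any subset of the second-order subdifferential that could replace it in those theorems must therefore pass the following test.

**Definition 4.1 (multiplier rules).** *A set $Z\subset\mathbb R^s\times\mathbb R^s$ is a* multiplier rule for $d$ criteria *if it meets $\operatorname{conv}\{(a_i,b_i)\mid i=1,\dots,d\}$ whenever the origin is weakly Pareto optimal in (4.1). It is* one-sided *if $Z\subset K^+\times\mathbb R^s$.*

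The next lemma constructs the required examples from a given face.

**Lemma 4.2 (criteria attached to a face).** *Let $K$ be pointed with nonempty interior. Take $a_0\in K^+$, $F:=F(a_0)$, $b_0\in\operatorname{int}K-F$, $e\in\operatorname{ri}F$, and $\eta>0$. Then there are $\varepsilon\in(0,1]$ and a simplex*
$$\Delta\subset W:=\{\mu\in\operatorname{span}F\mid\langle\mu,e\rangle\le\eta\}$$
*with $\dim F+1$ vertices such that*
$$\max_{\mu\in\Delta}\big[\langle a_0+\varepsilon\mu,h\rangle+\langle b_0-\mu,v\rangle\big]>0\quad\text{for all }(h,v)\in\mathcal C(K)\setminus\{0\}. \tag{4.2}$$

**Proof.** Choose simplices $\Delta_j\subset W$ containing all points of $W$ of norm at most $j$. Suppose that (4.2) fails for $\varepsilon=1/j$ and $\Delta=\Delta_j$ for every $j$. After rescaling, we obtain unit vectors $(h_j,v_j)\in\mathcal C(K)$ with
$$j\langle a_0,h_j\rangle+\langle b_0,v_j\rangle+\langle\mu,h_j-v_j\rangle\le0\quad\text{for all }\mu\in\Delta_j.$$
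Let $(h,v)$ be a cluster point. Taking $\mu=0$ shows that $h\in F$. Dropping the nonnegative first term gives
$$\langle b_0,v\rangle+\langle\mu,h-v\rangle\le0\quad\text{for all }\mu\in W.$$

Let $P$ be the orthogonal projector onto $\operatorname{span}F$. The last inequality implies that, for some $t\ge0$,
$$h-Pv=te,\qquad\langle b_0,v\rangle+t\eta\le0.$$
If $F=\{0\}$, we take $t=0$. By complementarity,
$$0=\langle h,v\rangle=\|Pv\|^2+t\langle e,v\rangle.$$
Both terms are nonnegative, so $Pv=0$.

Write $b_0\in c-F$ with $c\in\operatorname{int}K$. Then $\langle c,v\rangle+t\eta\le0$, which forces $v=0$ and $t=0$. Hence $h=0$, contradicting $\|(h,v)\|=1$. $\square$

**Theorem 4.3 (the least one-sided rule).** *For every closed convex cone $K$ and every $d\ge1$, the set $Z_{d-1}(K)$ is a one-sided multiplier rule for $d$ criteria, and it is contained in every closed one-sided multiplier rule for $d$ criteria. In particular, none of its proper closed subsets is a multiplier rule for $d$ criteria.*

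**Proof.** The first assertion follows from Theorem 3.1, since (3.2) is automatic for $\delta=0$. Let $Z$ be a closed one-sided rule.

Assume first that $K$ is pointed with nonempty interior. Take $a_0,F,b_0,e$ as in Lemma 4.2 with $\dim F\le d-1$. Such pairs $(a_0,b_0)$ are dense in $Z_{d-1}(K)$, so it suffices to show that $(a_0,b_0)\in Z$.

Given $\eta>0$, let $\mu_1,\dots,\mu_d$ list the vertices of the simplex from the lemma, with repetitions if necessary. Put
$$(a_i,b_i):=(a_0+\varepsilon\mu_i,\ b_0-\mu_i).$$
By (4.2), the origin is weakly Pareto optimal in (4.1). Hence $(a_0+\varepsilon\mu,b_0-\mu)\in Z$ for some $\mu\in\Delta$.

Since $Z$ is one-sided and $a_0$ vanishes on $F$, the functional $\mu$ is nonnegative on $F$. Choose $\rho>0$ such that $F$ contains the ball of radius $\rho$ about $e$ in $\operatorname{span}F$. Then
$$\rho\|\mu\|\le\langle\mu,e\rangle\le\eta.$$
Letting $\eta\downarrow0$ and using the closedness of $Z$, we obtain $(a_0,b_0)\in Z$.

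For general $K$, carry out the construction for $K_0$ and add an arbitrary fixed element of $K^\perp\times L$ to all pairs $(a_i,b_i)$. On $\mathcal C(K)$ the criteria then depend only on the $V$-components of $(h,v)$, which form a pair in $\mathcal C(K_0)$. The same argument and (2.2) complete the proof. $\square$

For semidefinite constraints there is also a lower bound that applies to all multipliers, with no one-sidedness assumed. It includes ordinary MPECs, which correspond to $d=1$.

**Theorem 4.4 (square-root law).** *Let $m,d\ge1$ and $\delta\ge0$ be integers, and put $r:=\min\{m,r(d+\delta-1)\}$. There are linear mappings $f,q,g$, with $d$ criteria and matrices of order $m$, for which the problem with constraint (3.3) has the following properties at the origin.*

**(i)** *The rank defect is at most $\delta$, and both qualification conditions of [14, Theorem 3.6] hold.*

**(ii)** *One has $\max_if_i(\xi)>0$ for every feasible $\xi\ne0$, so the origin is Pareto optimal.*

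**(iii)** *Every solution of (3.4) with $\Theta=\mathbb R^d_-$ and $z^*\ne0$ satisfies $n_-(A)+n_-(B)\ge r$.*

*Thus the bound on negative eigenvalues given by Corollary 3.2 is exact for all $m,d,\delta$.*

**Proof.** Apply Lemma 4.2 to $K=\mathbb S^m_+$ with
$$a_0:=\operatorname{diag}(0_r,I_{m-r}),\qquad b_0:=\operatorname{diag}(-I_r,I_{m-r}).$$
Here $\operatorname{span}F$ is the leading block $\mathbb S^r$, of dimension at most $d+\delta-1$. Split it orthogonally as $V_1\oplus V_2$ with $\dim V_1\le d-1$ and $\dim V_2\le\delta$. Let $P_1,P_2$ be the corresponding projectors, and choose $\mu_1,\dots,\mu_d\in V_1$ whose convex hull contains $P_1\Delta$.

Let $\xi=(X,Y)$ range over the linear space defined by $P_2(\varepsilon X-Y)=0$. Put
$$g:=X,\qquad q:=Y,\qquad f_i:=\langle a_0+\varepsilon\mu_i,X\rangle+\langle b_0-\mu_i,Y\rangle.$$
On this space $\max_if_i$ is at least the maximum in (4.2). This proves (ii).

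The equation $\nabla q^*u+\nabla g^*w^*=0$ means that $(u,w^*)=(\mu,-\varepsilon\mu)$ with $\mu\in V_2$. Hence the rank defect is $\dim V_2$. For convex $\psi$, every $w^*\in\partial^2\psi(\bar w,\bar p)(u)$ satisfies $\langle w^*,u\rangle\ge0$ [16, Theorem 2.1]. For the pairs just described this forces $\mu=0$, which proves (i).

For (iii), normalize $\sum_iz_i^*=1$. Equation (3.4) gives
$$A=\operatorname{diag}(\varepsilon\mu,\,I_{m-r}),\qquad B=\operatorname{diag}(-I_r-\mu,\,I_{m-r})$$
for some $\mu\in\mathbb S^r$. Each negative eigenvalue of $\mu$ produces a negative eigenvalue of $A$, and each nonnegative one produces a negative eigenvalue of $B$. $\square$

For instance, under nondegeneracy one negative eigenvalue suffices for two or three criteria, and two suffice for up to six criteria, whatever the order of the matrices.

It remains to consider the model of [14, Theorem 3.5],
$$0\in q(\xi)+\partial(\psi\circ g)(\xi).$$
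Here $q\colon\mathbb R^n\to\mathbb R^n$ is locally Lipschitzian, the composition $\psi\circ g$ is strongly amenable, and the subdifferential is taken in all variables. At a feasible point $\bar\xi$, the first-order chain rule shows that the set
$$\mathcal M:=\{v\in\partial\psi(\bar w)\mid\nabla g^*v=-q(\bar\xi)\}$$
is nonempty. Put
$$\mathcal T(u):=\partial\langle u,q\rangle(\bar\xi)+\bigcup_{v\in\mathcal M}\big[\nabla^2\langle v,g\rangle u+\nabla g^*\partial^2\psi(\bar w,v)(\nabla g\,u)\big].$$
That theorem assumes
$$\partial^2\psi(\bar w,v)(0)\cap\ker\nabla g^*=\{0\}\ \ \text{for }v\in\mathcal M,\qquad\big[0\in\mathcal T(u)\Longrightarrow u=0\big], \tag{4.3}$$
and its optimality condition is $0\in\partial\langle z^*,f\rangle(\bar\xi)+\mathcal T(u)$.

The proof below uses the known fact that coderivatives of graphically Lipschitzian mappings contain subspaces; see Gfrerer and Outrata [10].

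**Proposition 4.5 (parameter-dependent amenable potentials).** *If (4.3) holds at a feasible point $\bar\xi$, then $\bigcup_u\mathcal T(u)=\mathbb R^n$. Hence the above optimality condition has a solution $u$ for every locally Lipschitzian $f$ and every $z^*$, whether or not $\bar\xi$ is optimal.*

**Proof.** Fix $v\in\mathcal M$. By Rademacher's theorem, choose limits $Q$ and $P$ of Jacobians of $q$ and of $J=(I+\partial\psi)^{-1}$ at points converging to $\bar\xi$ and $\bar w+v$, respectively. Then $Q^*u\in\partial\langle u,q\rangle(\bar\xi)$ for all $u$.

The mapping $(J,I-J)$ is a bi-Lipschitzian parametrization of $\operatorname{gph}\partial\psi$. Where $J$ has a Jacobian $P'$, the Fréchet normal cone to the graph is the orthogonal complement of the range of $(P',I-P')$. These matrices and their limit all have rank $s$. Passing to the limit gives
$$P^*w^*=(I-P)^*u'\ \Longrightarrow\ w^*\in\partial^2\psi(\bar w,v)(u').$$

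The subspace $\{(u,w^*)\mid P^*w^*=(I-P)^*\nabla g\,u\}$ has dimension at least $n$. On it, the linear mapping
$$(u,w^*)\longmapsto Q^*u+\nabla^2\langle v,g\rangle u+\nabla g^*w^*\in\mathcal T(u)$$
is injective by (4.3). It is therefore onto $\mathbb R^n$. $\square$

The proof of Theorem 3.1 uses both the differentiability of the criteria and the convexity of $\Theta$. We make no corresponding claim for the Lipschitzian criteria and nonconvex order sets also admitted in [14]. The lower bounds apply to those larger classes as well, since our examples have linear criteria and the Pareto order.
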